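# Disjoint DNF Is Not Properly Learnable with Polynomially Many Membership and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning from membership and equivalence queries when the hypotheses must be disjoint DNF. Disjoint DNF over $n$ Boolean variables is learnable in polynomial time with nonproper hypotheses. Bshouty and Burroughs (2003) asked whether it is properly learnable with the help of a $\Sigma_4^P$ oracle. We show that no amount of computation is enough.

For all fixed positive integers $\beta$ and $j$ there is a $\delta>0$ such that, for large $n$, a learner needs more than $2^{n^\delta}$ queries even with all of the following concessions.

1. The target is a decision tree with at most $n$ leaves.
2. A hypothesis may have $n^\beta$ terms.
3. The terms of a hypothesis may overlap, provided no assignment satisfies more than $j$ of them.

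The bound is unconditional and holds for randomized learners. It stays superpolynomial when $\beta$ and $j$ grow as a small power of $\log n$. The proof also shows that disjoint DNF has no polynomial certificates.

**Keywords:** exact learning, proper learning, disjoint DNF, decision trees, polynomial certificates, subcube partitions.

## 1. Introduction

A DNF is *disjoint* if no assignment satisfies two of its terms. It is a *satisfy-$j$ DNF* if no assignment satisfies more than $j$ of them. The paths to the 1-leaves of a decision tree form a disjoint DNF, and disjoint DNF can be superpolynomially more succinct than decision trees.

Decision trees, disjoint DNF and satisfy-$j$ DNF for fixed $j$ are learnable in polynomial time from membership and equivalence queries (Bshouty, 1995; Bergadano et al., 1996; Beimel et al., 2000). These algorithms use depth-three formulas or multiplicity automata as hypotheses.

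Hellerstein et al. (1996) and Hegedüs (1995) characterized proper learnability with polynomially many queries by the existence of polynomial certificates. Hellerstein et al. also showed that when such certificates exist, polynomial time with a $\Sigma_4^P$ oracle suffices. Bshouty and Burroughs (2003) constructed certificates for disjoint unions of boxes in every constant dimension. Their first concluding question is whether disjoint DNF remains properly learnable, with a $\Sigma_4^P$ oracle, when the dimension varies. They also left open whether proper learning of Boolean disjoint DNF is hard under P$\ne$NP.

In this paper we answer both questions by an unconditional lower bound on the number of queries (Theorem 12). There is an absolute constant $C$ with the following property. Let $\delta=(2\beta j)^{-C}$ and $\log n\ge1/\delta$. Then learning decision trees with $n$ leaves, using satisfy-$j$ DNF hypotheses with $n^\beta$ terms, takes more than $2^{n^\delta}$ membership and equivalence queries. Table 1 compares this with the known upper bounds.

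| Hypotheses | Queries | Source |
|---|---|---|
| Multiplicity automata of polynomial size | poly$(n)$ | Bergadano et al. (1996) |
| DNF of polynomial size | poly$(n)$ | Hellerstein et al. (1996) |
| Decision trees of size $n^{O(\log n)}$ | $n^{O(\log n)}$ | Simon (1995) |
| Disjoint DNF of size $n^\beta$, $\beta$ fixed | at least $2^{n^{\Omega(1)}}$ | Theorem 12 |
| Satisfy-$j$ DNF of size $n^\beta$, $\beta$ and $j$ fixed | at least $2^{n^{\Omega(1)}}$ | Theorem 12 |
| The same with $\beta,j\le(\log n)^\gamma$, for a small constant $\gamma$ | at least $2^{2^{\sqrt{\log n}}}$ | Corollary 14 |

Table 1: Learning decision trees with $n$ leaves over $n$ Boolean variables.

The second row comes from the certificates for CDNF, the functions that have both a small DNF and a small CNF. It shows that the restriction on overlap is what causes the lower bound. The third row shows that a bound like ours cannot extend to hypotheses of size $n^{O(\log n)}$.

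Earlier negative results concern other hypothesis classes or weaker learners. Pillaipakkamnatt and Raghavan (1996) and Bshouty and Burroughs (2003) give conditional bounds on the running time of proper learners for DNF and decision trees. Koch et al. (2023, 2024) give such bounds for decision trees in the PAC model with queries. Hellerstein and Raghavan (2002) prove unconditional query bounds for general DNF when the hypotheses exceed the target size by a limited factor. Hellerstein et al. (2012) treat equivalence queries without membership queries. Our bound allows membership queries, unlimited computation and any polynomial increase in size.

We construct a function $f$ that has no small satisfy-$j$ DNF, although a small random decision tree agrees with $f$ at each point with overwhelming probability. Section 3 obtains this gap for a search problem, in the query model of Lovász et al. (1995). For $j=1$ the lower bound there concerns subcube partitions, which Filmus et al. (2024) study as a proof system. No input distribution chosen in advance can exhibit the gap with noticeable error, because the random tree is accurate on every distribution. We therefore use an adaptive adversary.

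Section 4 transfers the gap to a total Boolean function. This step uses a theorem of Balodis et al. (2021). It also borrows the devices of back pointers (Göös et al., 2015; Ambainis et al., 2017) and of cells that describe a certificate (Aaronson et al., 2016).

## 2. Preliminaries

This section fixes the model and collects three lemmas. We write $\log$ for the base-two logarithm and $[m]$ for $\{1,\dots,m\}$.

### 2.1 Concept Classes and the Learning Model

A *term* is a conjunction of literals on distinct variables. We identify it with the subcube of assignments that satisfy it. Two terms *conflict* if some variable is negated in one and unnegated in the other. Terms among which there is no conflict have a common point.

The size of a DNF is its number of terms, and the size of a decision tree is its number of leaves. A *$j$-cover* of a cube is a list of terms such that every point lies in at least one and at most $j$ of them. Repeated entries count separately.

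A learner must identify a target $g:\{0,1\}^n\to\{0,1\}$. A membership query at $a$ returns $g(a)$. An equivalence query with hypothesis $H$ returns "YES" if $H\equiv g$, and otherwise a point where they differ. A learner *uses* a class $\mathcal H$ if all its equivalence queries come from $\mathcal H$. Its running time and the representation of its output are unrestricted. It may be randomized. It must then succeed with probability at least $1/2$ for every target and every rule for choosing counterexamples.

A learner is *$\alpha$-proper* if its hypotheses belong to the target class and have size at most $\alpha$ times the target size.

### 2.2 Polynomial Certificates

A class has *polynomial certificates* if every member $f$ of minimum size $t$ has a set of poly$(t,n)$ assignments on which no smaller member agrees with $f$. The next lemma is the standard adversary argument behind this notion, stated for randomized learners.

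**Lemma 1** *Let $f\notin\mathcal H$. Let $g$ be a random member of a class $\mathcal C\subseteq\mathcal H$ such that $\Pr[g(a)\ne f(a)]\le\varepsilon$ for every $a$. If a learner for $\mathcal C$ uses $\mathcal H$ and makes at most $q$ queries, then $(q+1)\varepsilon\ge1/2$.*

**Proof.** For every function $H\not\equiv f$ fix a point $a_H$ where $H$ and $f$ differ. The oracle for $g$ answers the query $H$ with $a_H$ whenever that is a valid counterexample.

Fix the learner's random choices. Simulate it by answering membership queries according to $f$ and each equivalence query $H$ with $a_H$. Abort if it exceeds $q$ queries or leaves $\mathcal H$. This simulation is independent of $g$. With probability at least $1-q\varepsilon$, the functions $g$ and $f$ agree at all the points involved, and the real run follows the simulation.

Let $H$ be the simulated output, if there is one. If $H\equiv f$, then $H\not\equiv g$. Otherwise $H\equiv g$ requires $g(a_H)\ne f(a_H)$, which has probability at most $\varepsilon$. So the success probability, averaged over $g$, is at most $(q+1)\varepsilon$. □

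### 2.3 Disjoint Terms

We use one substantial external result. Balodis et al. (2021) construct, for large $w$, a disjoint DNF with at most $w$ literals per term and with 0-certificate complexity at least $w^2/\mathrm{polylog}\,w$. The first polynomial separation of this kind is due to Göös (2015), and Pabbaraju (2026) removes the logarithmic factors. We need only the following form.

**Lemma 2 (Balodis et al., 2021)** *For every integer $B\ge2$ there are an integer $w$ with $B\le w\le B^{O(1)}$, a disjoint DNF $\psi$ with at most $w$ literals per term, and an assignment $\xi$ with $\psi(\xi)=0$, such that the following holds. For every set of at most $Bw$ variables, some term of $\psi$ is consistent with $\xi$ on that set.*

The formula $\psi$ has at most $2^w$ terms, since they are disjoint and each covers at least a $2^{-w}$ fraction of the cube.

The next lemma adapts the halving argument of Yannakakis (1991).

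**Lemma 3** *Let $N\ge2$ and $p\ge1$. Consider a $j$-cover on at most $N$ variables in which every term has at most $p$ unnegated literals. There is a decision tree in which every leaf is contained in a term of the cover and every path has at most $6p^2j^3\ln(N+1)$ answers equal to 1.*

**Proof.** The tree works in phases $e=j,j-1,\dots,1$. At the start of phase $e$, no point of the current subcube lies in more than $e$ terms. Call a nonempty intersection of $e$ terms with the current subcube a *candidate*. Candidates are pairwise disjoint, and each has at most $pj$ unnegated free variables. Disjoint subcubes have different minimal points, so there are at most $(N+1)^{pj}$ candidates.

Suppose $m\ge2$ candidates remain. Every pair conflicts on a free variable. Hence one candidate supplies the unnegated literal in conflicts with at least $(m-1)/2\ge m/4$ others. One of its unnegated variables is therefore negated in at least $m/(4pj)$ candidates. Query this variable. The answer 1 removes those candidates and leaves at least one. Repeating this step gives at most $4p^2j^2\ln(N+1)$ answers 1 in the phase.

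If a single candidate remains, query its variables until it is satisfied or falsified. This gives at most $pj+1$ further answers 1. If it is satisfied, stop. When no candidate remains, begin the next phase.

Phase 1 must stop, because the terms cover the cube. Summing over the phases gives the bound. □

## 3. A Search Problem with No Small Covers of Low Overlap

In this section we define a search problem that small random trees solve with very small error. We then show that it has no small $j$-cover.

### 3.1 The Problem

Fix an integer $h\ge2$ and put $N=h(2^h+1)$. Fix an integer $\ell\ge N$ and put

$$u=2^\ell,\qquad \Gamma=\mathbb F_2^{24\ell},\qquad \mu=100h\ell .$$

There are $2^h+1$ *pigeons*, and the *holes* are the strings in $\{0,1\}^h$. Each pigeon owns $h$ *blocks*, one for each bit of its hole, so there are $N$ blocks. Block $v$ has *data variables* $z_{v,a}$ for $a\in\Gamma$. It also has $24\ell$ *selector variables*, which we read as an element $\sigma_v\in\Gamma$. We write $x$ for an assignment to all these variables.

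A *1-witness* for block $v$ is a term $z_{v,a}$. A *0-witness* is a term

$$[\sigma_v=\sigma]\wedge\bar z_{v,a}\wedge\bar z_{v,a+\sigma},\qquad a,\sigma\in\Gamma,$$

where the last two literals coincide if $\sigma=0$. A block may satisfy witnesses of both kinds.

A *solution* is a conjunction of $2h$ witnesses, one for each block of two distinct pigeons, whose values place both pigeons in the same hole. The task is to find a solution that $x$ satisfies. A solution has at most $2h(24\ell+2)\le\mu$ literals. The number $M$ of solutions satisfies

$$M\le\binom{2^h+1}{2}2^h|\Gamma|^{4h}<2^\mu .$$

### 3.2 Small Random Trees

**Lemma 4** *For every $k\ge1$ there is a random decision tree with at most $(k+1)^{2N}2^{48h\ell}$ leaves and the following properties. Every leaf is marked either "fail" or with a solution implied by its path. Every $x$ reaches "fail" with probability at most $N2^{-k}$. For $k=|\Gamma|$ there is a tree within the same size bound that never fails.*

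**Proof.** Choose $a_1,\dots,a_k\in\Gamma$ independently and uniformly. In every block $v$, query $z_{v,a_1},z_{v,a_2},\dots$ until a 1 appears. Give the block the value 1 if this happens, and 0 otherwise. These values place two pigeons in one hole.

The blocks of these two pigeons that have value 1 already have witnesses. In each of their other blocks, read $\sigma_v$ and query $z_{v,a_1+\sigma_v},z_{v,a_2+\sigma_v},\dots$ until a 0 appears. This gives a 0-witness. If no 0 appears, fail. The number of leaves is at most $(k+1)^N(|\Gamma|(k+1))^{2h}$, which is within the stated bound.

Failure requires a block $v$ for which all the $a_i$ lie in

$$\{a: z_{v,a}=0,\ z_{v,a+\sigma_v}=1\}.$$

This set is disjoint from its translate by $\sigma_v$, so it contains at most half of $\Gamma$. A union bound gives $N2^{-k}$. If the $a_i$ instead list all of $\Gamma$, failure is impossible. □

### 3.3 The Lower Bound

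**Theorem 5** *Let $p\ge2$ and $j\ge1$ be integers with $2^h\ge40hp^3j^4$, and let $r\le u$. If every term of a $j$-cover of the $x$-cube is contained in a union of at most $r$ solutions, then the cover has more than $u^{p-1}$ terms.*

**Proof.** Suppose the cover has at most $u^{p-1}$ terms. We extend a partial assignment $\rho$, initially empty, for $J=2pj$ rounds and select one term in each round. We will show that more than $j$ of the selected terms have a common point. The assumptions give $p,J\le N\le\ell$ and $\ell\ge320$.

Values of blocks are supplied by a *referee*, in the style of the game of Pudlák and Impagliazzo (2000). Asked about a block, it reports the corresponding bit of its pigeon's hole. If that pigeon has no hole yet, the referee first assigns it an unused hole in which this bit is 1. Each placement thus produces an answer 1. The referee can therefore continue as long as it has answered 1 fewer than $2^{h-1}$ times. It never puts two pigeons in one hole.

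Each block is *open* or *closed*, and initially all are open. We maintain two invariants.

- In a closed block, $\rho$ fixes every variable, and every satisfied witness has the value reported by the referee.
- In an open block $v$, no data variable is fixed to 1, and at most $12\ell$ selector variables are fixed.

For an open block let $Z_v\subseteq\Gamma$ index the data variables fixed to 0. A term of the cover is *live* if it is consistent with $\rho$. Every term has a weight, initially 1. Round $i$ has five steps.

**Step 1.** While some free data variable occurs unnegated in live terms carrying at least a $u^{-4}$ fraction of the live weight, fix that variable to 0. (Ben-Sasson and Wigderson (2001) remove frequent literals in a similar way.)

**Step 2.** Choose a set $W$ of free data variables, and a completion $\sigma^*$ of all the selectors, with these properties.

- (a) If all free unnegated data variables of a term lie in $W$, there are fewer than $p$ of them.
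- (b) If, in some block, all free negated data variables of a term lie outside $W$, there are fewer than $u^2$ of them.
- (c) If $\sigma^*$ satisfies all literals of a term on free selector variables, there are fewer than $p\ell$ of them.
- (d) For every open block $v$, we have $\sigma_v^*\notin Z_v+Z_v$.

**Step 3.** Let $\alpha$ assign a bit $\alpha_v$ to each open block. Define $x(\alpha)$ to be the extension of $\rho$ with selectors $\sigma^*$ in which a free data variable of block $v$ is 1 exactly when it lies in $W$ and $\alpha_v=1$.

The nonempty preimages of the terms under $\alpha\mapsto x(\alpha)$ form a $j$-cover of the $\alpha$-cube. By (a), each has fewer than $p$ unnegated literals. Follow the tree of Lemma 3 with the referee's answers. This gives a term $T_i$ that contains $x(\alpha)$ for every $\alpha$ consistent with the answers.

Then ask the referee about every other open block in which more than $12\ell$ selector variables are either fixed by $\rho$ or mentioned by $T_i$.

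**Step 4.** Close every block $v$ that was asked about. To do so, fix its selector to $\sigma_v^*$ and set all its free data variables to the referee's answer. In each remaining open block, fix the variables mentioned by $T_i$ as $T_i$ requires.

**Step 5.** Let $F_i$ be the set of data variables that are negated in $T_i$ and were just set to 1. Multiply by $u$ the weight of every term that contains an unnegated variable from $F_i$.

**Claim 6** *All $J$ rounds can be carried out, and they preserve the invariants. The total live weight never exceeds $u^p$. After round $i$, every variable of $T_i$ is fixed, and $\rho$ disagrees with $T_i$ exactly on $F_i$.*

**Proof of Claim 6.** We argue by induction on the rounds. We first examine a round in which Steps 2 and 3 have succeeded.

Suppose block $v$ stays open. Then both values of $\alpha_v$ are consistent with the answers. The value 0 shows that $T_i$ has no unnegated data variable in $v$. The value 1 shows that its free negated data variables in $v$ lie outside $W$. By (b), Step 4 adds fewer than $u^2$ elements to $Z_v$. The last part of Step 3 preserves the bound on fixed selector variables.

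Suppose $v$ is closed with value 0. Its data variables are all 0, so it satisfies no 1-witness. It agrees with $T_i$, since it equals the corresponding block of $x(\alpha)$.

Suppose $v$ is closed with value 1. Its data variables equal to 0 are exactly those indexed by $Z_v$. By (d), it satisfies no 0-witness. It disagrees with $T_i$ exactly on the previously free data variables that $T_i$ negates. These lie outside $W$, so there are fewer than $u^2$ of them.

This proves the invariants and the last assertion of the claim. It also gives $|F_i|\le Nu^2\le u^3$.

After Step 1, each variable of $F_i$ occurs unnegated in less than a $u^{-4}$ fraction of the live weight. Steps 4 and 5 therefore multiply the live weight by at most $1+u\cdot u^3\cdot u^{-4}=2$. So the live weight is always at most $u^{p-1}2^J\le u^p$.

The live weight is also at least 1, because the terms cover the cube. Each variable fixed in Step 1 multiplies it by at most $1-u^{-4}$. Hence Step 1 fixes at most $u^4p\ell$ variables over all rounds, and at all times

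$$|Z_v|\le u^4p\ell+Ju^2\le u^5 .$$

Next we show that Step 2 is possible. Put each free data variable in $W$ independently with probability $1/u$, and complete the selectors uniformly at random. By a union bound over the terms, each of (a) and (c) fails with probability at most $u^{p-1}u^{-p}=1/u$. Property (b) fails with probability at most $Nu^{p-1}e^{-u}\le1/u$. An open selector has at least $u^{12}$ completions, so (d) fails with probability at most $Nu^{10}/u^{12}\le1/u$. Thus all four properties can hold together.

Finally we bound the referee's answers 1. Lemma 3 bounds those given while following its trees. By (c), the selected terms mention fewer than $Jp\ell$ free selector variables in total. So the last part of Step 3 asks at most $Jp/12$ questions over all rounds. Since $N+1\le4^h$, the number of answers 1 is at most

$$6Jp^2j^3\ln(N+1)+Jp/12\le14p^3j^4\ln(N+1)<20hp^3j^4\le2^{h-1}.$$

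The referee is therefore always able to answer. □

We now show that $F_i$ is nonempty. Take at most $r$ solutions whose union contains $T_i$, and extend $\rho$ after round $i$ as follows. In each open block, set all data variables to 0. Then choose a selector value that occurs in none of these solutions, which is possible because $r<u^{12}$.

This extension falsifies each of the chosen solutions that involves an open block. A solution involving only closed blocks is also false, because the referee has produced no collision. So the extension lies outside $T_i$, and Claim 6 gives $F_i\ne\emptyset$.

Thus $T_i$ is live when it is selected and is not live afterwards. In particular $T_1,\dots,T_J$ are distinct.

Suppose $T_{i'}$ conflicts with $T_i$, where $i'>i$. The variable in conflict is fixed by the end of round $i$, and $T_{i'}$ agrees with its value. So this variable belongs to $F_i$ and is unnegated in $T_{i'}$. The weight of $T_{i'}$ was therefore multiplied by $u$ in round $i$. Its weight is at most $u^p$ while it is live, so it conflicts with at most $p$ earlier selected terms.

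We can now color $T_1,\dots,T_J$ greedily with $p+1$ colors so that conflicting terms receive different colors. Some color is used at least $2pj/(p+1)>j$ times. The terms of that color have a common point, which is impossible in a $j$-cover. □

## 4. Negative Results for Proper Learning

In this section we turn the search problem into a function $f(x,y)$. Knowing any solution satisfied by $x$ makes $f$ easy to evaluate. Conversely, a small satisfy-$j$ DNF for $f$ yields a cover that Theorem 5 excludes.

### 4.1 Parameters and Encodings

Fix positive integers $\beta$ and $j$. Put $B=600\beta$, and take $w,\psi,\xi$ from Lemma 2. Let $h\ge2$ be the least integer such that

$$2^h\ge40hp^3j^4,\qquad\text{where } p=1+12800B^2wh .$$

The numbers $w,h,p,N$ are all at most $(2\beta j)^{O(1)}$. For $\ell\ge N$, take the search problem of Section 3 and number its solutions $1,\dots,M$. Put

$$L=16B,\qquad r=5L,\qquad b=16L\mu=25600Bh\ell .$$

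Then $r\le u$, $r\mu\le b$ and $u^{p-1}=2^{Bwb/2}$.

A *transversal* of the array $[b]\times[L]$ is a set with one position in each of its $b$ rows. A *partial transversal* has at most one position in each row.

**Lemma 7** *There are transversals $A_1,\dots,A_M$ with the following property. For every set $E$ of at most $Bb$ positions, there are a partial transversal $P$ disjoint from $E$ and a set $I\subseteq[M]$ with $|I|\le r$ such that*

$$|A_i\cap P|\ge\frac{b}{4L}\qquad\text{for every } i\notin I. \tag{1}$$

**Proof.** Choose the $A_i$ independently and uniformly. For fixed $E$, the size of $A_i\cap E$ is a sum of independent indicators with mean at most $b/16$. By the Chernoff bound it reaches $b/2$ with probability at most $(e/8)^{b/2}\le2^{-b/2}$. Since $M\le2^{b/4}$, the probability that this happens for some $E$ and $r$ distinct indices is at most

$$2^{bL}M^r2^{-rb/2}\le2^{bL-rb/4}<1.$$

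Fix transversals for which it does not happen.

Given $E$, let $I=\{i:|A_i\cap E|\ge b/2\}$. Obtain $P$ by deleting $E$ from a uniformly random transversal. For $i\notin I$, the size of $A_i\cap P$ is binomial with mean greater than $b/(2L)$. It falls below $b/(4L)$ with probability at most $e^{-b/(16L)}=e^{-\mu}$. Since $Me^{-\mu}<1$, some choice of $P$ satisfies (1). □

Fix these transversals. Call a pair $(P,I)$ *admissible* if $P$ is a partial transversal, $|I|\le r$, and (1) holds. There is at least one admissible pair, and there are at most $(L+1)^b2^{r\mu}\le2^{wb}$.

**Lemma 8** *If $t\ge2$ and $1\le|\Sigma|\le2^t$, there is a map $\{0,1\}^{4t}\to\Sigma$ that remains onto whenever at most $t$ variables are fixed.*

**Proof.** A uniformly random map misses a given value on a given such subcube with probability at most $\exp(-4^t)$. There are at most $3^{4t}2^t=162^t$ pairs of a subcube and a value, and $162^t\exp(-4^t)<1$. □

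### 4.2 The Function

The variables $y$ are divided into disjoint *cells* of three kinds.

- For each variable of $\psi$ there is a **bit cell** with $b+1$ variables. Its value is their parity.
- For each position of $[b]\times[L]$ there is a **hint cell** with $4w$ variables. Its value is a term of $\psi$, encoded by Lemma 8 with $t=w$.
- For each term $D$ of $\psi$ there is a **pointer cell** with $4wb$ variables. Its value is an admissible pair $(P_D,I_D)$, encoded by Lemma 8 with $t=wb$.

Define $f(x,y)=0$ exactly when some term $D$ of $\psi$ meets all three of these conditions.

1. The values of the bit cells satisfy $D$.
2. Every hint cell in $P_D$ has the value $D$.
3. The assignment $x$ satisfies no solution in $I_D$.

**Lemma 9** *For each $i\in[M]$ there is a decision tree of depth at most $143wb$ that computes $f(x,y)$ whenever $x$ satisfies solution $i$.*

**Proof.** Read the $b$ hint cells in $A_i$, and list the terms that appear at least $b/(4L)$ times. The list has at most $4L$ entries. If a term $D$ meets the three conditions, then $i\notin I_D$ by condition 3. So (1) and condition 2 put $D$ on the list.

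Any two terms of $\psi$ conflict. While the list has two terms, read a bit cell on which they conflict and discard the falsified one. If a term remains, check the three conditions for it and output 0 if they hold. In all other cases output 1. A term that meets the conditions is never discarded, so the output is correct.

The tree reads at most $2b$ hint cells, at most $4L+w\le65w$ bit cells, one pointer cell, and the variables of at most $r$ solutions. Its depth is at most

$$8wb+65w(b+1)+4wb+r\mu\le143wb. \qquad\square$$

**Lemma 10** *Every satisfy-$j$ DNF for $f$ has at least $2^{Bwb/2}$ terms.*

**Proof.** Suppose there is one with fewer terms. Write each of its terms as $T_x\wedge T_y$, according to the two sets of variables.

Choose $y$ uniformly among the assignments whose bit cells have the values $\xi$. The cells are independent. Any $t$ literals within one cell are all satisfied with probability at most $2^{-t/2}$. So a term $T_y$ with at least $Bwb$ literals is satisfied with probability at most $2^{-Bwb/2}$. By a union bound, we can fix an assignment $y^*$ of this kind such that every $T_y$ it satisfies has fewer than $Bwb$ literals.

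Since $\psi(\xi)=0$, we have $f(x,y^*)=1$ for every $x$. Hence the terms $T_x$ for which $T_y(y^*)=1$ form a $j$-cover of the $x$-cube. It has fewer than $2^{Bwb/2}=u^{p-1}$ terms. We show that each of them is contained in a union of at most $r$ solutions, which contradicts Theorem 5.

Fix such a term. Call a cell *exposed* if $T_y$ mentions more than $b$ of its variables in the case of a bit cell, more than $w$ in the case of a hint cell, or more than $wb$ in the case of a pointer cell. An unexposed cell can be given any value without falsifying $T_y$. Fewer than $Bb$ hint cells are exposed. Fewer than $Bw$ bit and pointer cells are exposed in total.

Form a set of variables of $\psi$ as follows. Take those whose bit cells are exposed. For each term of $\psi$ whose pointer cell is exposed, add one variable on which $\xi$ falsifies that term. The set has fewer than $Bw$ elements. By Lemma 2, some term $D$ is consistent with $\xi$ on it. The pointer cell of $D$ is then unexposed, and no exposed bit cell falsifies $D$.

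Apply Lemma 7 to the set of exposed hint cells, and let $(P,I)$ be the resulting pair. Change $y^*$ in unexposed cells only, keeping $T_y$ satisfied, so that:

- the bit cells satisfy $D$;
- the pointer cell of $D$ holds $(P,I)$;
- every hint cell in $P$ holds $D$.

Call the result $y'$. For every $x\in T_x$ we have $f(x,y')=1$, because $(x,y')$ satisfies a term of the DNF. Conditions 1 and 2 hold for $D$, so condition 3 must fail. Thus $T_x$ is contained in the union of the solutions in $I$. □

### 4.3 Disjoint DNF and Satisfy-$j$ DNF

**Theorem 11** *There is an absolute constant $C$ with the following property. Let $\beta,j$ be positive integers, let $\delta=(2\beta j)^{-C}$, and let $\log n\ge1/\delta$. Then there is a function $f:\{0,1\}^n\to\{0,1\}$ such that*

1. *every satisfy-$j$ DNF for $f$ has more than $n^\beta$ terms;*
2. *there is a random decision tree $g$ with at most $n$ leaves such that $\Pr[g(a)\ne f(a)]\le2^{-2n^\delta}$ for every $a$;*
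3. *for fixed $\beta$ and $j$, the function $f$ has a decision tree of size $n^{O(1)}$.*

**Proof.** Recall that $b=25600Bh\ell$. Let $\ell$ be the largest integer for which $2^{150wb}\le n$, and put $k=2^{\lfloor\ell/N\rfloor}-1$. The numbers $B,h,w,N$ are bounded by a fixed power of $2\beta j$. A sufficiently large $C$ therefore ensures

$$\ell\ge N^2\qquad\text{and}\qquad k\ge n^{4\delta}.$$

The function of Section 4.2 has at most

$$N(|\Gamma|+24\ell)+w2^w(b+1)+4wbL+2^w\cdot4wb\le2^{150wb}$$

variables. Add irrelevant variables to reach $n$.

The maximality of $\ell$ gives $n<2^{300wb}$, so $n^\beta<2^{Bwb/2}$. Part 1 follows from Lemma 10.

For part 2, take the random tree of Lemma 4. At each leaf marked with a solution, attach the corresponding tree of Lemma 9. Label the other leaves arbitrarily. The number of leaves is at most

$$2^{2\ell+48h\ell}\cdot2^{143wb}\le n .$$

The error at each point is at most $N2^{-k}$. Since $k\ge2^N-1$, this is at most $2^{-k/2}$. Since $n^\delta\ge2$ and $k\ge n^{4\delta}$, we have $k/2\ge2n^\delta$.

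For part 3, start instead from the tree of Lemma 4 that never fails. The resulting size is $2^{O(N\ell)}n\le n^{O(N)}$, and $N$ depends only on $\beta$ and $j$. □

We can now prove the main result.

**Theorem 12** *Let $\beta,j,\delta,n$ be as in Theorem 11. Consider a possibly randomized learner for decision trees with at most $n$ leaves over $n$ Boolean variables. If it uses satisfy-$j$ DNF with at most $n^\beta$ terms, then in the worst case it makes more than $2^{n^\delta}$ membership and equivalence queries.*

**Proof.** Every target is a disjoint DNF with at most $n$ terms, so it belongs to the hypothesis class. By Theorem 11, Lemma 1 applies with $\varepsilon=2^{-2n^\delta}$. Since $n^\delta\ge2$, every $q\le2^{n^\delta}$ has $(q+1)\varepsilon\le5/16<1/2$. □

**Corollary 13** *Over the Boolean domain, disjoint DNF has no polynomial certificates. It is not $\alpha$-properly learnable with polynomially many membership and equivalence queries for any $\alpha$ that is polynomial in $n$ and the target size. In particular it is not properly learnable from these queries in polynomial time with any computational oracle. The same statements hold for satisfy-$j$ DNF with fixed $j$, and for decision trees.*

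**Proof.** Each of these classes represents a tree with $n$ leaves in size at most $n$. Each of its members is also a satisfy-$j$ DNF of no greater size, where $j=1$ for disjoint DNF and for decision trees.

On the targets of Theorem 12, an $\alpha$-proper learner uses hypotheses of size at most $n^\beta$ for some fixed $\beta$. This gives the statements about learning.

For certificates, take $f$ from Theorem 11 with $\beta=1$. Its minimum size $t$ in the class satisfies $n<t\le n^{O(1)}$. By a union bound, on every set of fewer than $2^{2n^\delta}$ assignments it agrees with some member of size at most $n$. □

**Corollary 14** *There is a $\gamma>0$ such that the following holds for large $n$. If $\beta,j\le(\log n)^\gamma$, then the learner of Theorem 12 makes more than $2^{2^{\sqrt{\log n}}}$ queries.*

**Proof.** For $\gamma=1/(5C)$ and large $n$ we have $(2\beta j)^C\le\sqrt{\log n}$. Hence $n^\delta\ge2^{\sqrt{\log n}}$. □

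## 5. Conclusion and Open Problems

In constant dimension, Bshouty and Burroughs (2003) reduce proper learning of disjoint unions of boxes to formula minimization. Our results rule out such a reduction in variable dimension. A learner that can minimize formulas at no cost still needs $2^{n^{\Omega(1)}}$ membership and equivalence queries. This holds even when the target is a small decision tree and the disjoint DNF hypotheses are polynomially larger.

Three questions remain. First, how much overlap must polynomial-size DNF hypotheses have in order to learn decision trees with polynomially many queries? Corollary 14 excludes a small power of $\log n$, and we do not know whether $n^{\Omega(1)}$ is necessary. Second, our adversary does not answer subset or superset queries, so the proof says nothing about learners that have them. Third, the proof does not apply to multivariate polynomials, in which terms may cancel. It therefore does not decide whether that class has polynomial certificates.
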